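# MAXIMUM LIKELIHOOD FOR UNIVARIATE MIXTURES: NP-HARDNESS AND A QUASI-POLYNOMIAL GLOBAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of globally maximizing the likelihood of a $k$-component Gaussian or Student's $t$ mixture on the real line, with unknown weights, locations and scales. For $n$ observations whose range is $R$ times the smallest allowed scale, we give a deterministic algorithm that comes within $\varepsilon$ of the maximal log-likelihood in time $\exp(O(\log^3(nR/\varepsilon)))$, whatever the value of $k$. We then prove two lower bounds, for Gaussian components and for Student components with more than one degree of freedom. First, exact maximization is NP-hard already on the line. Second, under the Exponential Time Hypothesis, even an additive error of $n^{0.99}$ cannot be reached in time $n^{o(\log n/\log\log n)}$. For data of polynomial range, quasi-polynomial time is therefore sufficient and, under this hypothesis, necessary. The algorithm also gives proper density estimation of univariate mixtures in quasi-polynomial time.

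## 1 INTRODUCTION

Fitting a finite mixture by maximum likelihood is a routine step in clustering and density estimation. Gaussian components are the usual choice, and Student's $t$ components replace them when the data have heavy tails or outliers. In both cases the log-likelihood is not concave, and the Expectation–Maximization (EM) algorithm can stop at arbitrarily poor local maxima (Jin et al., 2016).

This has motivated global methods. Anonymous (n.d.) applies Bayesian optimization to mixtures of elliptical distributions and argues that it approaches the maximum likelihood estimator (MLE) as the number of iterations grows. The regret bound used there is exponential in the number of components $k$, as is the cost of a grid search. One would like to know whether this cost belongs to the methods or to the problem.

The question already arises in dimension one, where, to our knowledge, it was open. The hardness results we know of need either a growing dimension or a planar construction, whereas $k$-means on the line is solved by dynamic programming. That dynamic program does not extend to the likelihood, because every component contributes to the density at every observation.

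In this work, we show that the univariate problem has intermediate complexity. The mutual influence of two suitably chosen parts of a mixture can be summarized in polylogarithmically many bits, however many components they contain. This gives a global algorithm whose running time is quasi-polynomial and does not depend on $k$. Conversely, one outlier couples the components strongly enough to make exact maximization NP-hard. With more outliers we rule out polynomial-time approximation under a standard complexity hypothesis. These lower bounds apply to every optimization method and extend to every fixed dimension.

Section 2 gives the model and reviews earlier work. Section 3 describes the algorithm and states the results, and Section 4 lists what remains open. The proofs are in Appendix A.

**Notations** We write $[k]=\{1,\dots,k\}$, and $\Delta^{k-1}$ for the probability simplex. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the component family and may change from line to line.

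## 2 BACKGROUND

### 2.1 FINITE MIXTURE MODELS

Let $f$ be either the standard normal density or the Student density $f(x)\propto(1+x^2/\nu)^{-(\nu+1)/2}$, with $\nu>0$ fixed and rational. Put $f_{\mu,\sigma}(x)=\sigma^{-1}f((x-\mu)/\sigma)$ and
$$\mathcal M_k=\Big\{\sum_{a=1}^k\pi_af_{\mu_a,\sigma_a}:\ \pi\in\Delta^{k-1},\ \mu_a\in\mathbb R,\ \sigma_a\ge1\Big\}.$$
A lower bound on the scales is the usual way to keep the likelihood bounded (see Hennig, 2004), and its value only fixes the unit of length. Given rational observations $X_1,\dots,X_n$ and an integer $k\le n$, we consider
$$L(p)=\sum_{i=1}^n\log p(X_i),\qquad L^*=\max_{p\in\mathcal M_k}L(p).$$

**Maximizing the likelihood.** The Gaussian mixture MLE is transcendental, and the likelihood may have arbitrarily many critical points (Améndola et al., 2015). Tosh & Dasgupta (2018) proved NP-hardness for spherical Gaussians when the dimension is part of the input. The related $k$-means problem is NP-hard in the plane (Mahajan et al., 2012) and polynomial on the line (Bellman, 1973). Without a bound on $k$, likelihood maximization is a convex problem (Lindsay, 1983). Greedy methods approach its optimum by using additional components (Li & Barron, 1999).

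**Density estimation.** A density estimator is *proper* if it returns a mixture with at most $k$ components. For univariate Gaussians with unequal variances, the proper algorithms we know of take time exponential in $k$ (see Li & Schmidt, 2017). Polynomial time is possible with $\tilde O(k)$ components (Liu et al., 2022). Efficient methods also exist for certain location mixtures (Wu & Yang, 2020; Kalavasis et al., 2026). None of these methods maximizes the likelihood of an arbitrary sample.

### 2.2 COMPLEXITY ASSUMPTIONS

We use the NP-hardness of Subset Sum (Karp, 1972). We also use the Exponential Time Hypothesis (ETH). By the sparsification lemma of Impagliazzo et al. (2001), ETH implies that 3-SAT formulas with at most $N$ variables and $N$ clauses cannot be decided in time $2^{o(N)}$.

## 3 COMPUTING THE MLE ON THE LINE

### 3.1 PROBLEM FORMULATION

Suppose that the data lie in $[0,R]$ for an integer $R\ge2$, and let $\varepsilon\in(0,1]$. Set
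$$\Lambda=\log(2nR/\varepsilon),\qquad \delta=\varepsilon/(100n^2).$$

**The search space.** Moving a location into the range of the data increases that component's density at every observation. So does then lowering a scale larger than $R$ to $R$. We may thus take $\mu_a\in[0,R]$ and $\sigma_a\in[1,R]$. On this domain, the partial derivatives of $\log f_{\mu,\sigma}(x)$ are $O(R^2)$.

Choose a sufficiently small power of two $\eta=e^{-\Theta(\Lambda)}$ and round the data to multiples of $\eta$. Let $x_1<\dots<x_m$ be the distinct rounded values, with multiplicities $n_i$. We assume $m\ge2$, since the other case is trivial. Let $\mathcal G$ be the set of weighted components $\pi f_{\mu,\sigma}$ such that $\pi\in(0,1]$, $\mu\in[0,R]$ and $\sigma\in[1,R]$ are multiples of $\eta$.

A list of at most $k$ elements $g_a\in\mathcal G$ is *feasible* if its total weight is at most $1+k\eta$. Its *value* is $\sum_in_i\log\sum_ag_a(x_i)$. Rounding the MLE, with the weights rounded up, gives a feasible list of value at least $L^*-\varepsilon/4$. Conversely, normalizing a feasible list gives a mixture whose log-likelihood is at least its value minus $\varepsilon/4$.

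**Cells.** Let $\Pi$ be a set of one, two or three of the points $x_i$, and let $D=\operatorname{dist}(x_i,\Pi)$. The *cell* of $x_i$ is $\{x_i\}$ if $D=0$. Otherwise it is the half-open dyadic interval that contains $x_i$ and has length in $(D/8,D/4]$. A given $\Pi$ has $O(1)$ cells of each length, hence $O(\Lambda)$ cells in total. The cell of $x_i$ can only shrink when $D$ decreases.

**The dictionary.** We define a finite set $\mathcal V\subset\mathbb R_+^m$. It contains the vectors $(g(x_i))_i$ for $g\in\mathcal G$, and all the vectors built as follows.

1. Choose $\Pi$.
2. For each cell $I$, choose $g,g'\in\mathcal G$ and two polynomials $F,F'$ of degree at most $C\Lambda$ in the variable $(x-\operatorname{mid}I)/|I|$. Their coefficients are multiples of $2^{-\lceil C\Lambda\rceil}$ of modulus at most $e^{C\Lambda}$. They are constants if $I$ is a point.
3. Let coordinate $i$ be the positive part of $(gF+g'F')(x_i)$, using the choices made for the cell of $x_i$.

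Each cell takes $O(\Lambda^2)$ bits to describe, so $|\mathcal V|=e^{O(\Lambda^3)}$.

**Certificates.** A *certificate* is a rooted binary tree whose leaves are the indices $1,\dots,m$ and the members of a feasible list. The indices below each node must form an interval $A$, possibly empty. Each node carries a vector $v\in\mathcal V$, subject to the following rules.

- At a component leaf $g$, $v(i)\le e^\delta g(x_i)$ for all $i$.
- At a data leaf $j$, $v(i)=0$ for $i\ne j$. At the root, $v=0$.
- At a node $(A,v)$ with children $(A',v')$ and $(A'',v'')$,
$$v\le e^\delta(v'+v'')\ \text{ off }A,\qquad v'\le e^\delta(v+v'')\ \text{ on }A',\qquad v''\le e^\delta(v+v')\ \text{ on }A''.\tag{1}$$

Thus $v(i)$ records the density that the subtree sends to $x_i$ when $i\notin A$, and the density that it receives at $x_i$ when $i\in A$. The *score* of a certificate is $\sum_jn_j\log v_j(j)$, where $v_j$ is the vector at data leaf $j$.

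### 3.2 ALGORITHM AND PRACTICAL CONSIDERATIONS

> **Algorithm 1: Global likelihood maximization**
>
> 1. **Input:** the sample, $k$ and $\varepsilon$. Build $\mathcal G$ and $\mathcal V$.
> 2. A state consists of an index interval $A$, a number of components $j\le k$, their total weight, and a vector $v\in\mathcal V$. Initialize the states of the leaves.
> 3. In increasing order of $|A|+j$, compute the best score of a subtree with each state, by trying all pairs of child states that satisfy (1).
> 4. Return the normalized list of a certificate of maximal score.

**Computational cost.** The running time is polynomial in the number of states, hence $e^{O(\Lambda^3)}$. The values $g(x_i)$ are needed only to relative precision $e^{-O(\Lambda)}$, which takes $\mathrm{poly}(R,\Lambda)$ bits. The constants are large, and we make no claim of practical efficiency.

**Origin of the ideas.** Summarizing distant sources by local expansions comes from the fast multipole method (Greengard & Rokhlin, 1987). Enumerating small interfaces in a geometric dynamic program follows Arora (1998). Kisfaludi-Bak (2020) found comparable quasi-polynomial behavior for graph problems in the hyperbolic plane. The main difficulty here is that Gaussian tails are far from polynomial, so that the tree has to be adapted to the unknown optimum.

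### 3.3 THEORETICAL GUARANTEES

**Theorem 1.** *For Gaussian components, and for Student components with any $\nu>0$, Algorithm 1 returns $\hat p\in\mathcal M_k$ with $L(\hat p)\ge L^*-\varepsilon$. After the input has been read, it runs in time $\exp(O(\log^3(2nR/\varepsilon)))$. The same holds if each Student component has its own unknown $\nu_a$ in a fixed compact subinterval of $(0,\infty)$, provided that $\nu_a$ is added to the grid.*

When the sample comes from the model, the output is also statistically accurate. We write $d_H^2(p,q)=1-\int\sqrt{pq}$.

**Corollary 2.** *Let the sample be i.i.d. from $p^*\in\mathcal M_k$, whose locations and scales are bounded by a known $R_0\ge2$. In time $\exp(O(\log^3(nR_0)))$ one can compute $\hat p\in\mathcal M_k$ such that, with probability at least $1-2/n$,*
$$d_H^2(\hat p,p^*)\le Ck\log(nR_0)/n.$$

We now turn to lower bounds. In the next two theorems, $f$ is Gaussian, or Student with $\nu>1$.

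**Theorem 3.** *Given $X_1,\dots,X_n$, $k$ and a rational threshold, it is NP-hard to decide whether $L^*$ exceeds the threshold. It is also NP-hard to approximate $L^*$ within an error $\varepsilon$ given in binary.*

**Theorem 4.** *Assume ETH and fix $c_0\in(0,1)$. No algorithm with running time $n^{o(\log n/\log\log n)}$ approximates $L^*$ within $n^{1-c_0}$. This holds even if the data lie in $[0,n]$, have $O(\log n)$ bits each, and $k=(\log n)^{O(1)}$.*

The hard samples consist of distant groups of points. Each group is fitted either by one wide component or by two narrow ones. An outlier receives a non-negligible density only from the wide components, so its log-likelihood is a strictly concave function of a subset sum. One outlier gives Theorem 3. For Theorem 4, about $\log n/\log\log n$ outliers each test an equation with about $\log n$ bits, and further outliers keep the groups consistent. The resulting system resembles the Moments Subset Sum problem of Gandikota et al. (2018).

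**Corollary 5.** *Theorems 3 and 4 hold in every fixed dimension $d$, with shape matrices constrained by $\Sigma_a\succeq I$, for Gaussian components and for Student components with $\nu+d>2$.*

## 4 CONCLUSION

For data of polynomial range, a univariate mixture with log-likelihood within one unit of the maximum can be computed in time $n^{O(\log^2n)}$. Under ETH it cannot be computed in time $n^{o(\log n/\log\log n)}$. The exponential dependence on $k$ in general-purpose global search is therefore avoidable, while a polynomial worst-case guarantee is out of reach for any method.

We have not closed the gap between the two exponents. Our lower bounds concern worst-case samples, so a polynomial algorithm may exist for data drawn from the model. They also leave open the case of a common variance, and the case $\nu\le1$ on the line.

## REFERENCES

C. Améndola, M. Drton, and B. Sturmfels. Maximum likelihood estimates for Gaussian mixtures are transcendental. arXiv:1508.06958, 2015.

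Anonymous. Estimation and clustering in finite mixture models: Bayesian optimization as an alternative to EM. Manuscript under review, n.d.

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 1998.

R. Bellman. A note on cluster analysis and dynamic programming. *Mathematical Biosciences*, 1973.

V. Gandikota, B. Ghazi, and E. Grigorescu. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM Journal on Computing*, 2018.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 1987.

C. Hennig. Breakdown points for maximum likelihood estimators of location-scale mixtures. *Annals of Statistics*, 2004.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

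C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.

A. Kalavasis, P. K. Kothari, S. Li, and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

S. Kisfaludi-Bak. Hyperbolic intersection graphs and (quasi)-polynomial time. *SODA*, 2020.

J. Li and L. Schmidt. Robust and proper learning for mixtures of Gaussians via systems of polynomial inequalities. *COLT*, 2017.

J. Q. Li and A. R. Barron. Mixture density estimation. *NeurIPS*, 1999.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 1983.

A. Liu, J. Li, and A. Moitra. Robust model selection and nearly-proper learning for GMMs. *NeurIPS*, 2022.

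M. Mahajan, P. Nimbhorkar, and K. Varadarajan. The planar $k$-means problem is NP-hard. *Theoretical Computer Science*, 2012.

C. Tosh and S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *Journal of Machine Learning Research*, 2018.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

## A PROOFS

### A.1 PROOF OF THEOREM 1

We identify each node with the edge above it, and give the root a dangling edge.

**(i) A score cannot overstate the value.** Fix $j$. By (1), at each internal node, coordinate $j$ on the edge leading toward data leaf $j$ is at most $e^\delta$ times its sum over the other two edges. The tree has at most $4n$ nodes, so induction gives $v_j(j)\le e^{4n\delta}\sum_ag_a(x_j)$. Hence a score exceeds the value of its list by at most $4n^2\delta$.

Now fix a feasible list of maximal value, with all locations in $[x_1,x_m]$, and let $p=\sum_ag_a$. We will construct a certificate whose score is at least this value minus $2n\delta$. Together with the rounding bounds of Section 3.1, this gives $L(\hat p)\ge L^*-\varepsilon/2-6n^2\delta\ge L^*-\varepsilon$.

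**(ii) Anchors.** Let $B=\log(2k/\delta)=O(\Lambda)$. Component $a$ is *active* at $x_i$ if $g_a(x_i)\ge e^{-B}p(x_i)$. The components active at $x_i$ supply at least $e^{-\delta}p(x_i)$. Discard the components that are active nowhere, without redefining $p$.

Give each remaining component a probability measure $\zeta_a$, called its *anchor*:

- for a Student component, $\zeta_a$ is the point mass at $\mu_a$;
- for a Gaussian component, $\zeta_a$ puts mass $1/2$ on each of the leftmost and rightmost data points where $a$ is active.

**(iii) The tree.** We define *chords* $(s,t)$, with $s<t$, recursively. Each chord has a polynomial $h$ of degree at most two such that
$$h(x_i)\le\log p(x_i)\ \text{ for all }i,\quad\text{with equality for }i=s,t.\tag{2}$$
The first chord is $(1,m)$. For it, add a large multiple of $(x-x_1)(x-x_m)$ to the linear interpolant of $\log p$ at $x_1,x_m$.

Given a chord with $t>s+1$, replace $h$ by $h+\kappa(x-x_s)(x_t-x)$, and increase $\kappa$ from zero until equality holds at some $r$ with $s<r<t$. This preserves (2). The new polynomial serves for the two child chords $(s,r)$ and $(r,t)$.

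An anchor $\zeta$ is *inside* $(s,t)$ if $\mathbb E_\zeta[(y-x_s)(y-x_t)]\le0$. Equivalently, the point (mean, standard deviation) of $\zeta$ lies in the closed half-disc with diameter $[x_s,x_t]$. These half-discs are nested, and those of two siblings share only one boundary point.

Every anchor is inside $(1,m)$. Move each component down through the chords for as long as its anchor is inside a child, breaking ties arbitrarily. A component whose anchor satisfies the strict inequality for some chord necessarily reaches that chord.

To build the subtree of a chord $(s,t)$, first join the subtrees of its two children, or take the data leaf $t$ if $t=s+1$. Then attach, one at a time, the components that stopped at this chord. All the resulting nodes $N$, other than component leaves, have index set $\{s+1,\dots,t\}$. Give them $\Pi_N=\{x_s,x_r,x_t\}$, or $\Pi_N=\{x_s,x_t\}$ if $t=s+1$. The root joins the subtree of $(1,m)$ to the data leaf $1$, which has $\Pi_N=\{x_1\}$.

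**(iv) Exact vectors.** At a component leaf $g$, put $v(i)=g(x_i)$, and at the root put $v=0$. At any other node $N$, let $v_N(i)$ be the sum of $g_a(x_i)$ over the components $a$ such that

- the edge above $N$ separates $a$ from data leaf $i$, and
- $a$ is active at some data point in the $\Pi_N$-cell of $x_i$.

We claim that these vectors satisfy (1) with $1$ in place of $e^\delta$. It suffices to check that at each internal node, the edge leading toward leaf $i$ has the smallest value of $\operatorname{dist}(x_i,\Pi_N)$, and thus the smallest cell. This is immediate at the root, and at a node where a component is attached.

Consider the node joining $(s,r)$ and $(r,t)$. If $x_i\notin(x_s,x_t]$, the parent's distance is $\operatorname{dist}(x_i,[x_s,x_t])$, which is the smallest of the three. If $x_i\in(x_s,x_r]$, the left child's distance is at most $\operatorname{dist}(x_i,\{x_s,x_r\})$, and the other two are at least this large. The remaining case is symmetric.

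At data leaf $j$, the coordinate $v_j(j)$ is the sum of the components active at $x_j$, so it is at least $e^{-\delta}p(x_j)$. It remains to approximate every $v_N$, coordinatewise and within a factor $e^{\pm\delta/4}$, by an element of $\mathcal V$. The approximations then form the required certificate, with slack left for numerical rounding.

**(v) Components that reach the same cell are comparable.** Fix $N$ and a point $x_i$ with $D=\operatorname{dist}(x_i,\Pi_N)>0$. Let $I$ be its cell. The set $\mathcal A$ of components summed in $v_N(i)$ depends only on $I$.

If $x_i\notin[x_s,x_t]$, let $u,u'$ be $x_s,x_t$. Otherwise let them be the endpoints of the child chord that surrounds $x_i$. In both cases $\operatorname{dist}(x_i,\{u,u'\})=D$, and step (iii) gives
$$(x-u)(x-u')\;\mathbb E_{\zeta_a}[(y-u)(y-u')]\le0\qquad(x\in I,\ a\in\mathcal A).\tag{3}$$

Let $\Omega$ be the complex disc of radius $|I|$ centered at the midpoint of $I$. We show that $\mathcal A$ splits into at most two classes such that, for $a,b$ in the same class, $Q=\log(g_a/g_b)$ is holomorphic on $\Omega$ and
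$$|Q|\le CB\quad\text{on }\Omega.\tag{4}$$

Note that $Q\ge-B$ wherever $a$ is active, and $Q\le B$ wherever $b$ is active. Both components are active somewhere in $I$, so $|Q(\xi)|\le B$ for some $\xi\in I$.

*Student components.* By (3), $|x_i-\mu_a|\ge D$. The singularities of $\log g_a$ have real part $\mu_a$, so they lie at distance at least $5D/8$ from $\Omega$. Therefore $|(\log g_a)'|\le C/D$ on $\Omega$, and (4) holds with a single class. This argument allows $\nu_a$ to vary in a compact interval.

*Gaussian components.* We first show that each $a\in\mathcal A$ is active at $u$ or at $u'$. Let $x\in I$ be a point where $a$ is active. By (3), some convex combination $\omega$ of $\zeta_a$ and the point mass at $x$ satisfies $\mathbb E_\omega[(y-u)(y-u')]=0$. By Jensen's inequality its mean lies between $u$ and $u'$. Hence $\omega$ has the same first two moments as a probability measure on $\{u,u'\}$.

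Take $h$ as in (2) for the chord with endpoints $u,u'$. The quadratic $h-\log g_a$ is at most $B$ on the support of $\omega$. It is therefore at most $B$ at $u$ or at $u'$, where $h=\log p$. This proves the claim and defines the two classes.

Now let $a,b$ be active at the same endpoint. Translate that endpoint to $0$, and call the other one $w$. Then $|Q(0)|\le B$. Since $\mathbb E_{\zeta_a}Q\ge-B$ and $\mathbb E_{\zeta_b}Q\le B$, some convex combination $\zeta$ of the two anchors has $|\mathbb E_\zeta Q|\le B$. This $\zeta$ also satisfies (3).

Every point of $I$ has modulus at least $2|\xi|/3$. By the definition of the anchors,
$$m_2:=\mathbb E_\zeta y^2\ge2\xi^2/9.$$
In the identity
$$\mathbb E_\zeta[y(y-\xi)]=(1-\xi/w)\,m_2+(\xi/w)\,\mathbb E_\zeta[y(y-w)],$$
the two terms on the right have a nonnegative product, by (3). Thus $|\mathbb E_\zeta[y(y-\xi)]|\ge|1-\xi/w|\,m_2$.

Write $Q(y)=\ell(y)+\kappa\,y(y-\xi)$ with $\ell$ affine. The bounds at $0$ and $\xi$ give $|\ell(y)|\le B(1+2|y|/|\xi|)$. Taking expectations under $\zeta$,
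$$|\kappa|\,|1-\xi/w|\,m_2\le2B\big(1+\sqrt{m_2}/|\xi|\big)\le CBm_2/\xi^2.$$
Since $|w|\le|\xi|+|w-\xi|$, it follows that
$$|\kappa|\le\frac{CB}{|\xi|}\Big(\frac1{|\xi|}+\frac1{|w-\xi|}\Big)\le\frac{CB}{|\xi|D}.$$
On $\Omega$ we have $|y-\xi|\le3D/8$ and $|y|\le3|\xi|/2$. This proves (4).

**(vi) Rounding.** Choose a member $b$ of a nonempty class. The sum over that class is $g_bF$, where $F=\sum_ag_a/g_b$. We have $F\ge1$ on $I$, and $|F|\le ke^{CB}$ on $\Omega$ by (4).

In the variable $(x-\operatorname{mid}I)/|I|$, the disc $\Omega$ has radius $1$ and $I$ lies within radius $1/2$. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $O(\Lambda)$, with coefficients rounded as in the definition of $\mathcal V$, is within $\delta/8$ of $F$ on $I$. If the cell is a point, $F$ is a number in $[1,ke^B]$, which we round directly. Empty sums are represented exactly. This gives the approximation required in step (iv). ∎

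### A.2 PROOF OF COROLLARY 2

With probability at least $1-1/n$, the sample lies in a fixed interval of length $R=(nR_0)^{O(1)}$. Run Algorithm 1 on this interval with $\varepsilon=1$. Its output satisfies $L(\hat p)\ge L(p^*)-1$ and belongs to a fixed set of $e^{O(k\Lambda)}$ densities. For each $p$ in this set, Markov's inequality applied to the square root of the likelihood ratio gives
$$\mathbb P\big(L(p)\ge L(p^*)-1\big)\le e^{1/2}\exp\big(-nd_H^2(p,p^*)\big).$$
A union bound concludes the proof. ∎

### A.3 ADDITIONAL LEMMAS

From now on, $f$ is Gaussian or Student with $\nu>1$, and the notation of A.1 is released. For $\theta\in\mathbb R^3$, put
$$g_\theta^{z,\alpha}=e^{\theta_1}f_{z+\alpha\theta_2,\;\alpha e^{\theta_3}},\qquad H(\theta)=\tfrac12\sum_\pm\log g_\theta^{0,1}(\pm1)-e^{\theta_1}.$$

**Lemma 6.** *The function $H$ is strongly concave near $0$, and $H(\theta)\le H(0)-c\min(1,|\theta|^2)$ for all $\theta$.*

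*Proof.* The weight contributes $\theta_1-e^{\theta_1}$. It suffices to show that the rest of $-H$ tends to infinity at infinity and has a unique, nondegenerate minimum at $(\mu,\sigma)=(0,1)$. Up to a constant, in the Gaussian case it equals $\log\sigma+(1+\mu^2)/(2\sigma^2)$, and the claim is clear.

In the Student case, with $s=\sqrt\nu\,\sigma$, it equals
$$-\nu\log s+\tfrac{\nu+1}4\log\big[(s^2+\mu^2-1)^2+4s^2\big].$$
For $s\le1$, its minimum over $\mu$ is $\frac{1-\nu}2\log s$ plus a constant. This is decreasing in $s$ and tends to infinity at $0$. For $s>1$, the minimum over $\mu$ is attained only at $0$ and is nondegenerate. It equals $-\nu\log s+\frac{\nu+1}2\log(1+s^2)$, which has positive second derivative in $\log s$ and is minimal at $s^2=\nu$. ∎

The next lemma turns a system of linear equations in Boolean variables into a sample.

A *configuration* consists of $K$ *sites*, with centers $c_a$ and widths $\alpha_a$, and of *probes* $y_l$, with integer multiplicities $m_l\ge1$ and targets $S_l>0$. Here $K$ is even and larger than a suitable constant. The *load* of site $a$ on probe $l$ is
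$$w_{al}(\theta)=4g_\theta^{c_a,\alpha_a}(y_l)/S_l.$$
We require parameters $\rho$, $P\in\mathbb N$ and $\varepsilon_0$ such that:

- **(C1)** $\rho\ge K^{100}$ and $4\rho\le\alpha_a\le\rho^{1.1}$. Each center is at distance at least $\rho^{30}$ from the other centers and from the probes.
- **(C2)** $K$, $\sum_lm_l$, $|\log S_l|$ and $w_{al}(0)$ are at most $P$. The gradient and Hessian of $\log w_{al}$ have norm at most $P$ on $|\theta|\le1$.
- **(C3)** $\varepsilon_0\le P^{-30}$. Moreover $\varepsilon_0\ge1/\rho$ in the Student case, and $\varepsilon_0\ge e^{-\rho}$ in the Gaussian case.

The derivatives in (C2) are $O(1)$ in the Student case, and $O((y_l-c_a)^2/\alpha_a^2)$ in the Gaussian case.

Let $M=P^{20}$ and $\tau_a=\sum_lm_lw_{al}$. On the ball $|\theta|\le1/P$, the function $\tau_a$, its gradient and its Hessian are $O(P^2)$, $O(P^3)$ and $O(P^4)$, respectively. By Lemma 6, $4MH+\tau_a$ is $cM$-strongly concave on this ball. Let $\hat\theta_a$ be its maximizer there, and write its maximum as $4MH(0)+b_a$. Then
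$$0\le b_a=O(P^2),\qquad|\hat\theta_a|=O(P^{-17}),\qquad\hat w_{al}:=w_{al}(\hat\theta_a)=w_{al}(0)\big(1+O(P^{-16})\big).\tag{5}$$

Put $\beta_a=\alpha_ae^{-b_a/(4M)}/(2\rho)$, which is at least $1$. The sample consists of $m_l$ copies of each probe $y_l$ and, for each site, $M$ copies of each of the four points
$$c_a\pm\sqrt{\alpha_a^2-\beta_a^2}\pm\beta_a.$$
We take $k=3K/2$. For $s\in\{0,1\}^K$, define
$$Z_l(s)=\sum_as_a\hat w_{al},\qquad E(s)=\sum_lm_l\min\{1,(Z_l(s)-1)^2\}.$$
Let $E^*$ be the minimum of $E(s)$ over the vectors $s$ with exactly $K/2$ ones.

**Lemma 7.** *There is an explicit number $U$ such that $U-L^*\ge\min(1,E^*/8)-P^{22}\varepsilon_0$. If $E^*\le1/4$, then also $U-L^*\le E^*+P^{22}\varepsilon_0$.*

*Proof.* For a mixture $q$ with unnormalized weights, let $J(q)=L(q)-M\int q$. Among the multiples of a density $p$, the best one has mass $n/M\le4K+1$, and gives $J=L(p)+n\log(n/M)-n$. It therefore suffices to compare $\max J$ with
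$$U_J=M\sum_aV_a^*+M\lambda k+\sum_ab_a+\sum_lm_l(\log S_l-1),$$
where $\lambda=4\log\rho$ and $V_a^*=4H(0)+4\log(4/\alpha_a)-\lambda$. We then take $U=U_J-n\log(n/M)+n$.

Assign each component of $q$ to the center nearest to its location. If site $a$ receives $j_a$ components of total weight $W_a$, put
$$V_a=\sum_x\log q(x)-W_a-\lambda j_a,$$
where the sum is over the four points of the site. With $z_l=q(y_l)/S_l$ and $\psi(z)=z-1-\log z$,
$$J(q)=M\sum_a(V_a+\lambda j_a)+\sum_lm_l\big(\log S_l-1+z_l-\psi(z_l)\big).\tag{6}$$

Call a site *wide* if it has one component, written $4g_\theta^{c_a,\alpha_a}$. Call it *narrow* if it has one component for each of its two pairs of points, written $2g_{\theta'}^{c',\beta_a}$ and $2g_{\theta''}^{c'',\beta_a}$, where $c',c''$ are the midpoints of the pairs. If each point counted only its own component, we would have
$$V_a=\begin{cases}V_a^*+4\big(H(\theta)-H(0)\big)&\text{(wide)},\\[2pt] V_a^*+b_a/M+2\big(H(\theta')+H(\theta'')-2H(0)\big)&\text{(narrow)}.\end{cases}\tag{7}$$
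The first line replaces the four points by two copies of $c_a\pm\alpha_a$. This is exact for a Gaussian, since the mean and variance are unchanged. For a Student component of scale $\sigma$, it causes an error $O(\beta_a/\sigma)$.

*(i) The second inequality.* Let $s$ attain $E^*\le1/4$. Make site $a$ wide with $\theta=\hat\theta_a$ if $s_a=1$, and narrow with $\theta'=\theta''=0$ otherwise. This uses $k$ components. Omitting contributions to the density can only lower $J$. Hence (6), (7) and the definition of $b_a$ give
$$J(q)\ge U_J-\sum_lm_l\psi(Z_l(s))-O(KM\varepsilon_0).$$
We conclude by using $\psi(z)\le(z-1)^2$ for $z\ge1/2$.

*(ii) A bound for one site.* Let $q$ maximize $J$, so that its mass is $n/M$. Let $d_a$ be $|\theta|$ for a wide site, $|\theta'|+|\theta''|$ for a narrow site, and $\infty$ otherwise. We claim that
$$V_a^*-V_a\ge c\min(1,d_a^2)-O(\rho^{-1/2}+P^2/M).\tag{8}$$
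We may assume that $V_a\ge V_a^*-1$, which is at least $-8.4\log\rho-O(1)$ by (C1).

Since $f_{\mu,\sigma}(x)\le C/|x-\mu|$, the components of other sites contribute at most $\rho^{-29}$ at the points of site $a$. Since all scales are at least one, $q\le W_a+1$ at these points. If $j_a\ge3$, or if $q\le\rho^{-9}$ at one of the four points, then $V_a\le O(1)-9\log\rho$, a contradiction. Thus $j_a\in\{1,2\}$, and the other sites change $V_a$ by $O(\rho^{-20})$.

Suppose that $j_a=1$. Two of the four points are at distance at least $\alpha_a/2$ from the location of the component. In the Student case, the product of its four values is therefore at most $CW_a^4\alpha_a^{-4}(\sigma/\alpha_a)^{2\nu-2}$. As $\nu>1$, the assumption on $V_a$ forces $\sigma\ge c\alpha_a$. For both families, (7) then holds up to $O(1/\rho)$.

Suppose that $j_a=2$. Then $\sum_x\log q(x)-W_a\ge-0.4\log\rho-O(1)$, so each of the four points has $q(x)\ge c(W_a+1)\rho^{-0.4}$. A component contributes at most $CW_a/\rho$ at the pair farther from its location. Each pair therefore has its own component, and (7) holds up to $O(\rho^{-0.6})$.

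In both cases, Lemma 6 gives (8).

*(iii) Localization.* For the first inequality, we may assume that $J(q)\ge U_J-1$. The probes contribute at most $P\log(4K+1)$ to $J(q)$. By (C2),
$$\sum_a(V_a^*-V_a)+\lambda\Big(k-\sum_aj_a\Big)\le O(P^2/M).\tag{9}$$
Combining (8) and (9), we get $\sum_aj_a=k$ and $\max_ad_a=o(1)$ as $K\to\infty$. Exactly $K/2$ sites are therefore wide. Let $s$ be their indicator vector.

With $d_a=o(1)$, the tail of $f$ shows that all the errors in (7) are $O(1/\rho)$ in the Student case and $O(e^{-c\rho^2})$ in the Gaussian case. In both cases they are $O(\varepsilon_0)$. Using (9) again gives $\sum_ad_a^2=O(P^{-17})$, so $d_a\le1/P$.

*(iv) The first inequality.* At a probe, a narrow component of site $a$ is at most $O(\varepsilon_0)$ times $g_0^{c_a,\alpha_a}$. Indeed, the ratio is $O((\beta_a/\alpha_a)^\nu)$ in the Student case and $O(e^{-\rho})$ in the Gaussian case. Writing $\theta_a$ for the parameter of a wide site, we obtain
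$$z_l=\sum_as_aw_{al}(\theta_a)+O(P^2\varepsilon_0).$$
Insert this and (7) into (6). The strong concavity of $4MH+\tau_a$ gives
$$U_J-J(q)\ge cM\sum_as_a|\theta_a-\hat\theta_a|^2+\sum_lm_l\psi(z_l)-O(KM\varepsilon_0).\tag{10}$$
By (C2) and the Cauchy–Schwarz inequality,
$$\sum_lm_l(z_l-Z_l(s))^2\le CP^6\sum_as_a|\theta_a-\hat\theta_a|^2+O(\varepsilon_0).$$
Finally, $\psi(z)\ge\frac14\min\{1,(z-1)^2\}$, so
$$E(s)\le8\sum_lm_l\psi(z_l)+2\sum_lm_l(z_l-Z_l(s))^2.$$
As $M=P^{20}$, the right side of (10) is at least $E(s)/8-P^{22}\varepsilon_0$. ∎

The numbers $\hat\theta_a$ and $b_a$ solve strongly concave problems in three variables. They, the sample and $U$ can thus be computed in time polynomial in $P$, $\log\rho$ and the required number of digits. By Section 3.1, moving every observation by at most $\eta$ changes $L^*$ by $O(nR^2\eta)$, where $R$ is the range. We may therefore round the sample to $O(\log(nR/\varepsilon_0))$ bits, at a cost of at most $\varepsilon_0$.

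### A.4 PROOF OF THEOREM 3

Take a Subset Sum instance. Double its length by padding with zeros, and ask for a subset of exactly half the items. Then add a large constant to every item, and adjust the target. We obtain integers $A_1,\dots,A_K$ and a target $A$, with $A_a/A\in[1/K,1]$. The question is whether some $K/2$ of the items sum to $A$. Let $N$ be the bit length of this instance.

Set $\varepsilon_0=2^{-N^2}$. In the Student case take $\rho=2^{N^2}$ and $P=N^3$. In the Gaussian case take $\rho=N^{100}$ and $P=\rho^{61}$. Use the centers $c_a=(K+a)\rho^{30}$ and one probe at $0$, with multiplicity one and target
$$S=4f_{K\rho^{30},\,\rho^{1.05}}(0).$$

As $\alpha_a$ runs through $[4\rho,\rho^{1.1}]$, the load $w_a(0)$ increases from below $1/(2K)$ to above $2$. On the subinterval where it lies in $[1/(2K),2]$, conditions (C1)–(C3) hold. By (5), $\hat w_a-A_a/A$ changes sign on this subinterval. By the implicit function theorem, its derivative with respect to $\log\alpha_a$ is bounded by a polynomial in $P$. Bisection therefore finds, in polynomial time, a width with $|\hat w_a-A_a/A|\le\varepsilon_0$.

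If the instance has a solution, then $E^*\le K^2\varepsilon_0^2$. Otherwise $E^*\ge1/(4A^2)\ge2^{-2N-2}$. By Lemma 7, we have $U-L^*\le2^{-N^2/2}$ in the first case and $U-L^*\ge2^{-2N-6}$ in the second. The sample has $4KM+1=N^{O(1)}$ points, each with $N^{O(1)}$ bits. ∎

### A.5 PROOF OF THEOREM 4

**(i) A few equations with long coefficients.** Write each clause of a 3-SAT formula as $\ell_1+\ell_2+\ell_3+u+u'=3$, where the $\ell_i$ are its literals and $u,u'$ are new Boolean variables. This gives at most $N$ equations in $N$ Boolean variables. Under ETH, such systems cannot be solved in time $2^{o(N)}$. Put
$$T=\sqrt{N\log N},\qquad r=\big\lceil\sqrt{N/\log N}\,\big\rceil.$$
Each residual lies in $[-3,2]$, so we can pack $\lceil N/r\rceil$ equations into one by using base $8$. We get an equivalent system
$$\sum_{j=1}^NB_{lj}x_j=B_{l0}\qquad(0\le l<r),\tag{11}$$
with integer coefficients of size $e^{O(T)}$.

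**(ii) One block of sites for each variable.** Let $\omega=1/(2N)$ and $D=2N^4$. Block $j$ consists of $D$ equally spaced points $t_a$ that span the interval
$$I_j=[1+(2j-2)\omega,\ 1+(2j-1)\omega].$$
Number all $K=ND$ points from left to right. For $0\le l<r$, define
$$\varphi_l(t)=e^{l/t}\quad\text{(Gaussian)},\qquad\varphi_l(t)=(t+l\omega/r)^{-\nu-1}\quad\text{(Student)}.$$
We claim that there are $\gamma=e^{-O(T)}$ and amplitudes $A_a\in[0.95,1.05]$ such that
$$\sum_{a\in\text{block }j}(-1)^aA_a\varphi_l(t_a)=\gamma B_{lj}\qquad\text{for all }l,j.\tag{12}$$

Fix $j$. For $u\in\mathbb R^r$, let $Q=\sum_lu_l\varphi_l$ and $\|Q\|=\max_{I_j}|Q|$. We first show that
$$\|u\|_1\le e^{O(T)}\|Q\|.\tag{13}$$
The coefficients of a polynomial of degree less than $r$ are at most $N^{O(r)}=e^{O(T)}$ times its $L^2$ norm on any subinterval of $[0,3]$ of length $N^{-O(1)}$. In the Gaussian case, $Q$ is such a polynomial in $e^{1/t}$, and (13) follows. In the Student case, let $t$ be the left end of $I_j$. Then
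$$\sum_lu_lQ(t+l\omega/r)=\frac1{\Gamma(\nu+1)}\int_0^\infty s^\nu e^{-ts}\Big(\sum_lu_le^{-l\omega s/r}\Big)^2ds\ge e^{-O(T)}\|u\|_1^2,$$
as we see by restricting the integral to $[1,2]$. The left side is at most $\|u\|_1\|Q\|$, so (13) holds again.

By (13), $Q$ is holomorphic and bounded by $e^{O(T)}\|Q\|$ on the disc of radius $1/2$ around the left end of $I_j$. A Taylor polynomial of degree $O(T)$ therefore approximates $Q$ and $Q'$ on $I_j$ to within $\|Q\|$. Markov's inequality for polynomials gives $\|Q'\|\le CT^2\|Q\|/\omega$. Summing over block $j$, we obtain
$$\Big|\sum_a(-1)^aQ(t_a)\Big|\le CT^2\|Q\|,\qquad\sum_a|Q(t_a)|\ge cDT^{-2}\|Q\|.$$
Since $D/T^4\to\infty$, a small enough $\gamma=e^{-O(T)}$ ensures that, for every $u$,
$$\Big|\gamma\sum_lu_lB_{lj}-\sum_a(-1)^aQ(t_a)\Big|\le\frac1{20}\sum_a|Q(t_a)|.$$
The right side is the support function of the compact convex set
$$\Big\{\sum_a(-1)^ae_a\,(\varphi_l(t_a))_l:\ |e_a|\le1/20\Big\}.$$
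By separation, (12) has a solution $A_a=1+e_a$. Linear programming finds it to any precision $e^{-O(T)}$. We also take $\gamma$ small enough that $\gamma|B_{l0}|\le1$ for all $l$.

**(iii) Sites and equation probes.** Let $\gamma'=\gamma/(2Ke^r)$, and let $C_1$ be a large constant. In the Student case take $P=\lceil e^{C_1T}\rceil$ and $\rho=P^{30}$. In the Gaussian case take $\rho=\lceil e^{C_1T}\rceil$ and $P=\rho^{61}$. Put $\varepsilon_0=P^{-30}$.

Let $c_a=\rho^{31}t_a$, $S_*=4f_{\rho^{31},\rho^{1.05}}(0)$ and $G_a=4f_{c_a,\alpha_a}$. Choose $\alpha_a\in[4\rho,\rho^{1.1}]$ so that $G_a(0)=S_*A_a\varphi_0(t_a)$.

In the Student case, at distance at least $\rho^{30}$ from $c_a$,
$$G_a(\rho^{31}y)=S_*A_a|y-t_a|^{-\nu-1}(1+O(1/\rho)).\tag{14}$$
We place the probes at $y_l=-\rho^{31}l\omega/r$.

In the Gaussian case, let $\chi=\rho^{29.95}$. The choice of $\alpha_a$ gives $c_a^2/\alpha_a^2=\chi^2+O(1)$. We place the probes at $y_l=\rho^{31}l/\chi^2$, so that $\log(G_a(y_l)/G_a(0))=l/t_a+O(r^2/\chi^2)$.

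In both cases,
$$G_a(y_l)=S_*A_a\varphi_l(t_a)(1+O(1/\rho)).$$
Give these $r$ probes the multiplicity $\lceil\gamma'^{-2}\rceil$ and the targets
$$S_l=S_*\Big(\sum_{a\text{ odd}}A_a\varphi_l(t_a)+\gamma B_{l0}\Big)\le S_*Ke^r.$$

We say that $s$ *encodes* $x\in\{0,1\}^N$ if, in each block $j$, it selects the even sites when $x_j=1$ and the odd sites when $x_j=0$. For such an $s$, (5) and (12) give
$$Z_l(s)-1=\frac{\gamma S_*}{S_l}\Big(\sum_jB_{lj}x_j-B_{l0}\Big)+O(\rho^{-1}+P^{-16}).\tag{15}$$

**(iv) Consistency probes.** Consider two consecutive sites of one block, and the middle half of the gap between their centers. We need two facts about this interval:

1. Throughout it, the other functions $G_a$ of the block sum to at most half the sum of the two neighboring ones.
2. At each of its ends, the nearest $G_a$ exceeds the sum of all the others in the block.

In the Student case, use (14) with the spacing as the unit of length. Up to a common factor and an error $o(1)$, the two neighbors sum to at least $0.95\cdot8$, and the others to at most $1.05\cdot\pi^2/3$. At the ends, the two neighbors are at distances $1/4$ and $3/4$. Both facts follow because $\nu+1>2$.

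In the Gaussian case, for $y\in[1,2]$,
$$\log G_a(\rho^{31}y)=-\tfrac12\chi^2(y/t_a-1)^2-1.05\log\rho+O(1).$$
Each neighbor thus exponentially dominates all the sites behind it, and at the ends the nearer neighbor exponentially dominates the other one.

By the second fact, the alternating sum $\sum(-1)^aG_a$ over the block has a zero in the interval. Put a probe of multiplicity one there, with target $\frac12\sum G_a$ over the block. Either alternating selection of the block meets this target exactly. By the first fact, a selection that contains both neighbors, or neither, misses it by a relative error of at least $1/3$.

The other blocks are at least $D-1$ spacings away. They add a relative error $O(K/D^2)$.

**(v) The gap.** Conditions (C1)–(C3) hold when $C_1$ is large. If (11) has a solution, its encoding has $K/2$ ones. Then (15) and step (iv) give
$$E^*\le O\big(r\gamma'^{-2}(\rho^{-2}+P^{-32})\big)+O(K^3/D^4)=o(1).$$

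Suppose that (11) has no solution. If $s$ fails to alternate in some block, a consistency probe contributes at least $1/10$ to $E(s)$. Otherwise $s$ encodes some $x$. By (15), some equation probe then has $|Z_l(s)-1|\ge\gamma'$ and contributes at least $1$. Hence $E^*\ge1/10$.

By Lemma 7, $U-L^*$ is at most $o(1)$ in the first case and at least $1/80-o(1)$ in the second. The sample size, the range and the construction time are $e^{O(T)}$, and $k=3N^5$.

Finally, repeat every observation $\lceil e^{C_2T}\rceil$ times. This multiplies $L^*$, and hence the gap, by the same factor. If $C_2$ is large enough in terms of $c_0$, the new sample size $n=e^{\Theta(T)}$ exceeds the range, and the gap exceeds $2n^{1-c_0}$. Since $\log^2n/\log\log n=\Theta(N)$, an algorithm as in the statement would solve (11) in time $2^{o(N)}$, contradicting ETH. ∎

### A.6 PROOF OF COROLLARY 5

Place the sample on the first coordinate axis. On this axis, the density of a component is the marginal density of the other $d-1$ coordinates at $0$, multiplied by a univariate conditional density.

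Since $\Sigma\succeq I$, the marginal factor is at most the value $\kappa$ that it takes for zero location and identity shape. The conditional law is Gaussian with variance at least $1$, or Student with $\nu+d-1$ degrees of freedom and squared scale at least $\nu/(\nu+d-1)$. Every such conditional law occurs with marginal factor exactly $\kappa$: take a diagonal $\Sigma$ and a location on the axis.

After a fixed rescaling of the axis, the $d$-dimensional optimum therefore equals the univariate optimum plus an explicit multiple of $n$. As $\nu+d-1>1$, the reductions of A.4 and A.5 apply. ∎
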